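# Limits of Approximation for Routing under Active Congestion Control in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimitrov, Epelman and Sharma modeled routing under Random Early Detection (RED) as a multi-commodity flow problem with nonlinear gains. They proved it $\mathcal{NP}$-hard and asked for an approximation algorithm. We determine how good such an algorithm can be on symmetric networks, in which every link is two-way and all arcs have the same RED gain function. For every $\varepsilon>0$, the optimal value on $n$ nodes is $\mathcal{NP}$-hard to approximate within $(\log n)^{1-\varepsilon}$, even with bounded degrees and commodities of equal value. For every fixed positive RED threshold this is nearly tight: a randomized algorithm achieves the ratio $O(\log n\log\log n)$ for arbitrary values. For threshold zero, the gain function used in their experiments, the lower bound rises to $(\log n)^{2-\varepsilon}$.

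## 1 Introduction

In this paper we study performance guarantees for routing in networks that drop packets when congested. Our starting point is the Multi-Commodity Network Flow problem with Nonlinear Gains (MCFPNG) of Dimitrov, Epelman and Sharma [6]. Their hardness proof uses one-way arcs, whereas backbone networks such as Abilene, their testbed, have two-way links. We ask how well the problem can be solved in the two-way case.

The rest of this section describes the main idea, the results and earlier work. Section 2 states the model. Section 3 proves the lower bounds, and Section 4 gives the nearly matching algorithm. Section 5 measures the cost of having no admission control.

### 1.1 Main Idea

A node in the model of [6] cannot discard traffic voluntarily, so a node with a large supply must flood one of its outgoing arcs. Placed in the middle of a link, such a node turns the link into a one-way street, and the routing policy chooses only its direction. Conversely, if the useful traffic uses every link in just one direction, the reverse arcs can carry the surplus away. Both of our bounds come from treating MCFPNG as a problem of orienting links.

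### 1.2 Gain Functions

An arc with load $t$ passes on a fraction $f(t)$ of each commodity. With capacity scaled to 1 and threshold $\beta\in[0,1]$, the RED gain function of [6] is

$$f(t)=\frac{1}{1+\max\{t-\beta,\,0\}}.$$

It is non-increasing and satisfies $tf(t)\le1$. The reduction in [6] uses $\beta=1$, and the experiments there use $\beta=0$.

A network is *symmetric* if it arises from a simple undirected graph without isolated nodes by replacing every link with two opposite arcs, and all arcs have this same gain function. Throughout, $\beta$ is a fixed rational number and $n\ge3$ is the number of nodes.

### 1.3 Results

We prove the following for symmetric networks.

- Approximating the optimal value within $(\log n)^{1-\varepsilon}$ is $\mathcal{NP}$-hard. For $\beta=0$ the same holds with $(\log n)^{2-\varepsilon}$ (Theorem 3).
- For $\beta>0$, a randomized algorithm achieves the ratio $O(\beta^{-1}\log n\log\log n)$. It returns a certified value and a label-switched routing that attains at least this value in every steady state (Theorem 10).
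- For fixed $\beta>0$ and minimum degree at least 2, the worst-case factor gained by admission control lies between $\Omega(\log n)$ and $O(\log n\log\log n)$ (Theorem 14).

Thus the best exponent of $\log n$ is exactly 1 for every fixed positive threshold, unless $\mathcal{NP}=\mathcal{ZPP}$. Under the same assumption, the smooth function $1/(1+t)$, adopted in [6] as a convenient substitute for RED, makes the problem strictly harder to approximate.

### 1.4 Previous Research

Shigeno [17] treated a single commodity with concave gains. Hardness for many commodities is due to [6], and Liu [13] studied the single-path version. We know of no earlier approximation guarantee or inapproximability ratio for MCFPNG on symmetric networks.

Elberfeld et al. [8] studied orientations that preserve reachability, without capacities. They proved constant-factor hardness, and showed that a $\Theta(1/\log n)$ fraction of the pairs can be kept in the worst case. The example in Section 5 adapts their tree lower bound.

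Our reduction follows Andrews et al. [3] in combining a PCP with a network in which all unintended paths are long. They obtain hardness $(\log n)^{1/2-\varepsilon}$ for undirected edge-disjoint paths by a randomized quasi-polynomial reduction. We let many commodities share the connecting links, using expander walks as in Alon et al. [1]. This gives the full exponent in our problem, by a deterministic polynomial reduction.

The algorithm follows the route-or-cut scheme of Chekuri, Khanna and Shepherd [5]. Bansal, Jambulapati and Saranurak [4] showed that the two logarithmic losses of such schemes can be telescoped in flow-expander decomposition, and Anand [2] reached overhead $O(\log n\log\log n)$ there. We need a version for directed distances and commodities of unequal value. It uses exponential weights in the spirit of [15], balanced digraphs as in [9], and the rounding of Kleinberg and Tardos [12]. Random partitions controlled by entropy also appear in [19].

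## 2 Multi-Commodity Network Flow with Nonlinear Gains

Let $G=(N,A)$ be a symmetric network. Commodity $k$ has origin $o^k$, destination $d^k\ne o^k$, supply $s^k$ and value $c^k\ge0$ per unit. We write:

- $x_i^k\ge0$ for the amount of commodity $k$ at node $i$;
- $\alpha_{ij}^k\ge0$ for the fraction of it sent on arc $(i,j)$;
- $t_{ij}=\sum_k\alpha^k_{ij}x^k_i$ for the load of that arc.

The problem is

$$\begin{aligned}
\mathrm{OPT}=\max_{\alpha,x}\quad&\sum_k c^kx^k_{d^k}\\
\text{s.t.}\quad&\sum_j\alpha^k_{ij}=\mathbb I(i\ne d^k)&&\text{for all }k,i,\\
&x^k_j=s^k\,\mathbb I(j=o^k)+\sum_i\alpha^k_{ij}x^k_if(t_{ij})&&\text{for all }k,j.
\end{aligned}$$

The balance equation is printed in [6] for $j\ne d^k$, which would leave the objective unconstrained, so we impose it at every node. One could instead impose it for $j\ne o^k$ and fix $x^k_{o^k}=s^k$, so that flow returning to its origin vanishes. Our proofs also cover that reading: use only walks that do not revisit their origin.

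Fix a feasible solution. For a walk $\omega$ of commodity $k$ from $o^k$ to $d^k$, define

$$\hat y(\omega)=s^k\prod_{a\in\omega}\alpha^k_a,\qquad y(\omega)=\hat y(\omega)\prod_{a\in\omega}f(t_a),$$

where arcs are counted with multiplicity.

**Proposition 1.** *Every feasible solution has the following properties.*

1. *Summing over the walks of commodity $k$, we have $\sum y(\omega)=x^k_{d^k}$ and $\sum\hat y(\omega)\le s^k$.*
2. *The amounts $y(\omega)$ of all commodities put a total load of at most 1 on each arc.*
3. *For an integer $h\ge1$, the walks with at least $2h$ arcs deliver at most $|A|/(2h)$ in total. If $\beta=0$, they deliver at most $2|A|/h^2$.*

*Proof.* The matrix $Q=(\alpha^k_{ij}f(t_{ij}))$ is substochastic, and its row $d^k$ is zero. Iterating $x^k=s^ke_{o^k}+x^kQ$ shows that $v=x^k-\sum_{r\ge0}s^ke_{o^k}Q^r$ is nonnegative and satisfies $v=vQ$. Summing coordinates gives $v_{d^k}=0$, which is the first identity. The bound on $\sum\hat y$ holds because $\alpha^k$ defines a Markov chain stopped at $d^k$.

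Let $y_j(\omega)$ be $y(\omega)$ with the gains of the last $j$ arcs omitted. Fix an arc $a=(i,i')$, and consider all pairs $(\omega,j)$ such that $a$ is the $j$th arc from the end of $\omega$. For these pairs,

$$\sum y_{j-1}(\omega)\le t_af(t_a)\le\min\{1,t_a\}.\tag{1}$$

Indeed, split each walk at that arc. For commodity $k$, the initial parts contribute at most $x_i^k$, the arc contributes $\alpha^k_af(t_a)$, and the final parts contribute at most 1. Since $y\le y_{j-1}$, this proves part 2. Summing over arcs gives the first bound in part 3.

Now let $\beta=0$, and keep only walks with at least $2h$ arcs. Put $u_j=\sum_\omega y_j(\omega)$, and suppose $u_0>0$. For $1\le m\le2h$, let $Y_{a,m}$ be the part of the sum in (1) with $j\le m$, and put

$$b_m=\frac1{|A|}\sum_aY_{a,m}=\frac{u_0+\dots+u_{m-1}}{|A|}\le1.$$

If $a$ is the $j$th arc from the end, then $y_j-y_{j-1}=t_ay_{j-1}$. Hence

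$$u_m-u_0=\sum_at_aY_{a,m}\ge\sum_aY_{a,m}^2\ge|A|\,b_m^2 .$$

For $m<2h$ we obtain $b_{m+1}\ge b_m+b_m^2$, and so $1/b_{m+1}\le1/b_m-1/2$. Summing from $h$ to $2h-1$ gives $b_h\le2/h$. As $b_h\ge hu_0/|A|$, the result follows. □

A *path flow* is a finite family of simple paths $P$ with amounts $y_P>0$. Each path joins the origin of some commodity to its destination, and the amounts of commodity $k$ total at most $s^k$. The *value* of the path flow is $\sum c_Py_P$, where $c_P$ is the unit value of the commodity of $P$. It is *one-way* if no link is used in both directions.

A *labelled routing* consists of a path flow and one outgoing arc at each node, called its *drain*. At the origin, an amount $y_P$ receives the label $P$ and then follows $P$. The remaining supply is labelled as surplus. Surplus leaves every node by the drain until it is lost or reaches its destination. A *steady state* is a solution of the balance equations with the labels kept separate.

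**Proposition 2.** *Every labelled routing has a steady state. Every steady state gives a feasible solution of MCFPNG with the same loads and deliveries. In it, label $P$ delivers $y_P\prod_{a\in P}f(t_a)$.*

*Proof.* List the outputs of each arc by commodity and label. These lists determine the arc inputs, and hence new outputs. Since $tf(t)\le1$, this is a continuous self-map of a product of simplices, and Brouwer's theorem gives a fixed point. Add up the labels of each commodity to obtain $x$. Let $\alpha$ be the resulting proportions, chosen arbitrarily where $x^k_i=0$. The last claim follows by multiplying gains along $P$. □

## 3 Complexity of MCFPNG in Symmetric Networks

Our main lower bound is the following. Put $\nu=2$ if $\beta=0$, and $\nu=1$ otherwise.

**Theorem 3.** *For every $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate $\mathrm{OPT}$ on symmetric networks within a factor $(\log n)^{\nu-\varepsilon}$. This holds even if all $c^k=1$ and the degrees are bounded by a constant depending on $\varepsilon$.*

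We reduce from a gap version of constraint satisfaction.

**Definition 4.** A *$(q,F)$-test system* consists of Boolean variables and a list of tests. Each test names $q$ distinct variables and lists $F$ patterns of values for them, possibly with repetitions. An assignment passes the test if it matches a listed pattern.

For every integer $\kappa\ge2$, Håstad and Khot [11] give a nonadaptive PCP verifier for $\mathcal{NP}$ with logarithmic randomness, perfect completeness and soundness $2^{1-\kappa^2}$. It reads $4\kappa+\kappa^2$ bits, of which $4\kappa$ are free. Put

$$q=4\kappa+\kappa^2,\qquad F=2^{4\kappa},\qquad\sigma_0=2^{1-\kappa^2},\qquad\lambda=\sigma_0/q .$$

It is therefore $\mathcal{NP}$-hard to distinguish satisfiable $(q,F)$-test systems from those in which every assignment passes at most a fraction $\sigma_0$ of the tests. (Repeated queries can be replaced by dummy variables required to equal 1. A test that accepts nothing exposes a negative instance.) Constants in this section may depend on $\kappa$.

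### 3.1 Expanders

Let $\Pi$ be the square matrix that averages all coordinates. A doubly stochastic matrix $U$ is *$\lambda$-mixing* if $\|U-\Pi\|\le\lambda$ in the spectral norm. A regular multigraph is a *$\lambda$-expander* if its random walk is $\lambda$-mixing. For some constant $D$, one can construct $D$-regular $\lambda$-expanders of every size in polynomial time: add loops to the expanders in [7] and take a power.

The next two propositions are standard in spirit (compare [1, 7]). We prove them in the form needed.

**Proposition 5.** *Let $X_1,\dots,X_m$ be a Markov chain with a uniform start and $\lambda$-mixing transition matrices, which may vary with time. For functions $\phi_i$ with values in $[0,1]$,*

$$\mathbb E\prod_i\phi_i(X_i)\le\prod_i\big(\lambda+(1-\lambda)\,\mathbb E\phi_i(X_i)\big).$$

*Proof.* Use the inner product of the uniform distribution. Put $e_i=\mathbb E\phi_i(X_i)$, $\hat e_i=\lambda+(1-\lambda)e_i$ and $K_i=\operatorname{diag}\sqrt{\phi_i}$. Each transition matrix can be written as $U_i=(1-\lambda)\Pi+\lambda C_i$ with $\|C_i\|\le1$. By Cauchy–Schwarz,

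$$\|K_iU_iK_{i+1}\|\le(1-\lambda)\sqrt{e_ie_{i+1}}+\lambda\le\sqrt{\hat e_i\hat e_{i+1}} .$$

The expectation equals $\langle K_1\mathbf 1,\,(K_1U_1K_2)\cdots(K_{m-1}U_{m-1}K_m)K_m\mathbf 1\rangle$, and $\|K_i\mathbf 1\|\le\sqrt{\hat e_i}$. Multiplying these bounds gives the claim. □

**Proposition 6.** *The gap problem remains $\mathcal{NP}$-hard, with $2\sigma_0$ in place of $\sigma_0$, when every variable occurs in exactly $B=D^q$ tests.*

*Proof.* Give each variable one copy per occurrence, and put a $D$-regular $\lambda$-expander on its copies. Replace each test by $D^q$ tests, substituting a neighboring copy for each occurrence in all possible ways. Each copy then occurs $D^q$ times, and satisfiability is preserved.

Fix an assignment to the copies. Let $\bar p_z$ be the fraction of ones among the copies of $z$, and let $p_o$ be the fraction among the neighbors of an occurrence $o$ of $z$. By expansion, $|p_o-\bar p_z|$ has mean at most $\lambda$ over these occurrences.

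Among the replacements of a test, the fraction passed is the probability that independent bits with biases $p_o$ pass that test. Changing the biases to $\bar p_z$ changes this probability by at most $\sum_o|p_o-\bar p_z|$. In a negative instance, the overall fraction passed is thus at most $\sigma_0+q\lambda=2\sigma_0$. □

### 3.2 The Network

Take a system as in Proposition 6, with $M$ tests. By taking disjoint copies we may assume that $M$ is large. Put a $D$-regular $\lambda$-expander on the tests.

A *literal* $(z,b)$ asserts that $z=b$, so each listed pattern is a sequence of $q$ literals. Let $\tau\ge2$ be an integer, chosen below. A random *itinerary* is obtained in three steps:

1. Take a random walk $T_1,\dots,T_\tau$ on the tests, with a uniform start.
2. Choose a listed pattern of each $T_j$ uniformly and independently.
3. Concatenate these patterns into a sequence of $L=q\tau$ literals.

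A *transition* is an ordered pair of literals that can be consecutive in an itinerary. It has two ends, one at each literal. The number of transition ends at the two literals of any variable is at most a constant $\Delta$, independent of $\tau$.

We use the Ramanujan graphs of Lubotzky, Phillips and Sarnak [14]. Let $p\equiv1\pmod4$ and $r\equiv1\pmod{4p}$ be primes. Then $\Gamma=\mathrm{PSL}_2(r)$ has an explicit symmetric generating set $\Sigma$ of size $p+1$. Its Cayley graph has girth at least $2\log_pr$, and its nontrivial eigenvalues are at most $2\sqrt p$ in absolute value.

Fix $p>2\Delta$ so large that $(2\sqrt p+2\Delta)/(p+1-2\Delta)\le\lambda$. Choose $r\in[M,2M]$, which is possible for large $M$ by the prime number theorem in arithmetic progressions. *Reserve* $\Delta$ generators, and let $\Sigma'$ be $\Sigma$ without them and their inverses. By the choice of $p$, the Cayley graph of $\Sigma'$ is a $\lambda$-expander. Assign a reserved generator to each transition end, using different generators for different ends at the same variable.

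The network has two kinds of parts.

**Gates.** For each variable $z$ and each $g\in\Gamma$ there is a path $z^0_g-z^*_g-z^1_g$. The literal $(z,b)$ corresponds to traversing it from $z_g^{1-b}$ to $z_g^b$.

**Connectors.** Let $e$ be a transition from $(z,b)$ to $(w,b')$, whose ends have generators $a$ and $a'$. For each $g\in\Gamma$ there are nodes $e^-_g$ and $e^+_g$, and links

$$z^b_g-e^-_{ga},\qquad e^-_g-e^+_{gs}\quad(s\in\Sigma'),\qquad e^+_{ga'}-w^{1-b'}_g .$$

Degrees are bounded, and both $n$ and $|A|$ are $\Theta(M|\Gamma|)=\Theta(M^4)$. The minimum degree is at least 2, because a literal in a listed pattern has both an incoming and an outgoing transition. Put $h=\lfloor\frac12\log_pM\rfloor=\Theta(\log n)$.

**Proposition 7.** *The network has girth at least $4h$.*

*Proof.* Follow the subscripts around a cycle. Gate links leave the subscript unchanged, and connector links multiply it by a generator. We check that two successive connector links never cancel.

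If they meet at a gate, or are separated by one, the generators are $a^{-1}$ and $a'$ for two different ends at one variable, so $a\ne a'$. Otherwise they meet at a connector node. Then either exactly one generator lies in $\Sigma'$, or the generators are $s,s'^{-1}$ or $s^{-1},s'$ with $s\ne s'$.

The cycle thus gives a nonempty closed non-backtracking walk in the Cayley graph of $\Sigma$. Its length is at least $2\log_pr\ge4h$. □

A random *route* is given by a random itinerary and independent uniform elements $g_1\in\Gamma$ and $s_1,\dots,s_{L-1}\in\Sigma'$. It starts at the middle node of the gate with subscript $g_1$ for the first literal. It passes through gates for the successive literals in their prescribed directions, and ends at the exit of the last one. Between gates $i$ and $i+1$ it takes three connector links, the middle one given by $s_i$. Thus $g_{i+1}=g_ias_ia'^{-1}$, where $a,a'$ belong to that transition.

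Set $\sigma=4\sigma_0$, and let $\tau$ be the least integer with $\sigma^\tau\le h^{-\nu}$. Then $L=O(\log h)$. A route is non-backtracking and has at most $5L<2h$ arcs, so it is a simple path. We define two kinds of commodities, all of value 1.

**Route commodities.** There is one for each equally likely outcome of the random route, joining the ends of that route. They share equally a total supply of

$$\Lambda=\frac{M|\Gamma|}{25BL^2}.$$

**Flooding commodities.** There is one at each middle node $z^*_g$, with supply $2\sigma^{-\tau}$. Its destination is any node at distance $2h$. Such a node exists, by Proposition 7 and the minimum degree.

There are $M|\Gamma|\,2^{O(\tau)}$ commodities, so the construction takes polynomial time.

### 3.3 The Gap

**Proposition 8.** *If the system is satisfiable, then $\mathrm{OPT}\ge\Lambda F^{-\tau}/3$.*

*Proof.* Keep the routes whose literals all agree with a satisfying assignment, each with its full supply. Their total amount is at least $\Lambda F^{-\tau}$.

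Orient every gate according to the assignment, and every connector from its first literal to its second. The kept routes follow this orientation, and every node that they visit has an entering oriented arc. Take the reverse of such an arc as the drain of that node. At unvisited nodes choose any drain. No kept route uses a drain.

Fix an arc and a position along the route. For a random route to use that arc at that position, a specified test $T_j$ must contain a specified variable. This has probability $B/M$. In addition, the current subscript, which is uniform given the itinerary, must take a specified value. Every arc other than a drain therefore has load at most

$$\Lambda\cdot5L\cdot\frac{B}{M|\Gamma|}=\frac1{5L}.$$

By Proposition 2, each kept route delivers a fraction at least $(1+\frac1{5L})^{-5L}>\frac13$ of its supply. □

**Proposition 9.** *If every assignment passes at most a fraction $2\sigma_0$ of the tests, then $\mathrm{OPT}\le2\Lambda\sigma^\tau+2|A|h^{-\nu}$.*

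*Proof.* Fix a feasible solution. At each middle node $z_g^*$, some outgoing arc $(z^*_g,z^{1-b}_g)$ has load at least $\sigma^{-\tau}$, and hence gain at most $\sigma^\tau$. Choose one such $b$. Call the gate *open* for $(z,b)$ and *closed* for $(z,1-b)$. Let $\pi(z,b)$ be the fraction of the gates of $z$ that are open for $(z,b)$, so that $\pi(z,0)+\pi(z,1)=1$.

We first bound the probability that a random route meets only open gates. Given the itinerary, $g_1,\dots,g_L$ is a chain with $\lambda$-mixing steps. By Proposition 5, the conditional probability is at most the product of $\lambda+(1-\lambda)\pi(z,b)$ over the $L$ literals. Averaging over the patterns gives $\prod_j\psi(T_j)$, where

$$\psi(T)=\frac1F\sum_{\text{patterns of }T}\ \prod_{(z,b)\text{ in the pattern}}\big(\lambda+(1-\lambda)\pi(z,b)\big)\in[0,1].$$

Consider the random assignment that independently sets each $z$ to $b$ with probability $\pi(z,b)$. Each product above exceeds the probability of matching its pattern by at most $q\lambda$. Thus $\psi(T)$ is at most $q\lambda$ plus the probability of passing $T$, and the mean of $\psi$ is at most $3\sigma_0$. Applying Proposition 5 to the walk on the tests, we find that the route meets only open gates with probability at most $(3\sigma_0+\lambda)^\tau\le\sigma^\tau$.

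Now use Proposition 1. Walks with at least $2h$ arcs deliver at most $2|A|h^{-\nu}$. This accounts for all deliveries of the flooding commodities.

Consider a shorter walk of a route commodity. Erasing its loops leaves a simple path, which equals the route by Proposition 7. The walk therefore uses every arc of the route. If the route meets a closed gate, then $y(\omega)\le\sigma^\tau\hat y(\omega)$, so such walks deliver at most $\Lambda\sigma^\tau$ in total. The remaining route commodities have total supply at most $\Lambda\sigma^\tau$. □

To finish the proof of Theorem 3, choose $\kappa$ with $4\kappa\nu/(\kappa^2-3)\le\varepsilon/2$. Since $\sigma=2^{3-\kappa^2}$, the minimality of $\tau$ gives $F^\tau\le Fh^{\varepsilon/2}$. Propositions 8 and 9 then give, respectively,

$$\mathrm{OPT}=\Omega\!\left(\frac{n}{h^{\varepsilon/2}\log^2h}\right)\qquad\text{and}\qquad\mathrm{OPT}=O\!\left(\frac n{h^\nu}\right).$$

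For large $n$ the ratio exceeds $(\log n)^{\nu-\varepsilon}$. □

The theorem also holds for the objective used in the experiments of [6], the sum of the fractions delivered. This is the case $c^k=1/s^k$. After rescaling, route commodities have value 1 and flooding commodities have value at most 1, so both propositions still apply.

## 4 An Approximation Algorithm

We now show that the exponent in Theorem 3 cannot be raised when $\beta>0$.

**Theorem 10.** *Let $\beta>0$. For any instance on a symmetric network, one can compute in expected polynomial time a labelled routing and a number $Z$ such that every steady state has value at least $Z$, and*

$$Z\le\mathrm{OPT}\le O(\beta^{-1}\log n\log\log n)\,Z .$$

Call a path flow *light* if each link carries at most 1 in its two directions together. The main step is to make a light flow one-way. Put

$$J=\lceil\log_2(50\ln n)\rceil,\qquad\eta=\frac1{2\lceil\ln n\rceil}.$$

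The *entropy* of a partition $\mathcal Q$ under a distribution $\mu$ is $\operatorname{Ent}_\mu(\mathcal Q)=-\sum_{Q\in\mathcal Q}\mu(Q)\ln\mu(Q)$.

### 4.1 Random Partitions

**Proposition 11.** *Let $\vec H$ be a strongly connected digraph on at most $n$ nodes, with a circulation $w$ satisfying $1\le w_a\le5$ on every arc. Let the arcs have nonnegative lengths $\ell_a$ of total at most $V$. Suppose that $R>0$, and that two independent samples $u,v$ from a distribution $\mu_0$ on the nodes satisfy $\operatorname{dist}(u,v)\ge R/2$ with probability at least $1/8$.*

*Then there are $\theta\in\{2,4,\dots,2^J\}$ and a random partition of the nodes such that:*

- *the expected number of arcs joining different parts is at most $10\theta V/R$;*
- *the expected entropy under $\mu_0$ is at least $\theta/(50J)$.*

*Proof.* For a distribution $\gamma$ on pairs with both marginals $\mu_0$, let $I(\gamma)$ be its mutual information. Define

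$$\Phi(\theta)=\min_\gamma\Big\{I(\gamma)+\frac\theta R\,\mathbb E_\gamma\operatorname{dist}(u,v)\Big\}.$$

A positive matrix can be scaled to any positive marginals of equal total [10]. Hence, on the support of $\mu_0$, there is a feasible distribution of the form

$$\gamma_\theta(u,v)=a(u)\,b(v)\,e^{-\theta\operatorname{dist}(u,v)/R}$$

with positive $a$ and $b$. It attains the minimum, because on feasible $\gamma$ the objective is the relative entropy of $\gamma$ with respect to $\gamma_\theta$, plus a constant.

The diagonal distribution gives $\Phi(\theta)\le\ln n$. Nonnegativity of relative entropy gives

$$\Phi(1)\ge-\ln\mathbb E_{\mu_0\times\mu_0}e^{-\operatorname{dist}/R}\ge\tfrac18(1-e^{-1/2})>\tfrac1{25}.$$

Using $\gamma_{2\theta}$ as a candidate at $\theta$ gives $\Phi(\theta)\le\frac12\Phi(2\theta)+\frac12I(\gamma_{2\theta})$. Iterating,

$$\frac1{25}\le\sum_{j=1}^J2^{-j}I(\gamma_{2^j})+2^{-J}\ln n .$$

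The last term is at most $1/50$. Some $\theta=2^j$ therefore satisfies $I(\gamma_\theta)\ge\theta/(50J)$. Fix this $\theta$.

For every node $v$, define a distribution on the support of $\mu_0$ by

$$p_v(u)=a(u)e^{-\theta\operatorname{dist}(u,v)/R}/m(v),$$

where $m(v)$ is the normalizing constant. For an arc $(v,v')$, the triangle inequality gives $p_{v'}\ge e^{-\xi_{vv'}}p_v$, where

$$\xi_{vv'}=\theta\ell_{vv'}/R+\ln m(v')-\ln m(v).$$

Both vectors sum to 1, so $\xi_{vv'}\ge0$ and $\|p_v-p_{v'}\|_1\le2\xi_{vv'}$. Because $w$ is a circulation, the logarithms cancel in the weighted sum over arcs:

$$\sum_{(v,v')}\|p_v-p_{v'}\|_1\le2\sum_{(v,v')}w_{vv'}\xi_{vv'}\le10\theta V/R .$$

The rounding of Kleinberg and Tardos [12] gives each node $v$ a random color with law $p_v$. It does so in such a way that any two nodes $v,v'$ receive different colors with probability at most $\|p_v-p_{v'}\|_1$. The color classes satisfy the first claim.

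For the second claim, draw $v$ from $\mu_0$ independently of the coloring $\chi$. The pair $(\chi(v),v)$ has law $\gamma_\theta$. In terms of Shannon entropy $\mathsf H$, the expected entropy of the partition is

$$\mathsf H(\chi(v)\mid\chi)=I(v;\chi(v)\mid\chi)=I\big(v;(\chi(v),\chi)\big)\ge I(\gamma_\theta).\qquad\square$$

### 4.2 One-Way Flows

Consider a light path flow of value $W>0$ in a connected subgraph $H$. Let $\mu(v)$ be the fraction of this value on paths with origin $v$. For a partition $\mathcal Q$ of the nodes of $H$, let $\operatorname{cut}(\mathcal Q)$ be the value of the paths not contained in a single part.

**Proposition 12.** *In expected polynomial time one can find either*

*(a) a light one-way flow in $H$, of value $\Omega(\eta W/J)$, that ships no more of any commodity than the given flow; or*

*(b) a partition with $\operatorname{Ent}_\mu(\mathcal Q)>0$ and $\operatorname{cut}(\mathcal Q)\le\eta W\operatorname{Ent}_\mu(\mathcal Q)$.*

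*Proof.* **Step 1: an orientation.** The 2-edge-connected components of $H$ form a tree. Let $C$ be a centroid of that tree under $\mu$. Every component of $H-C$, called a *branch*, has measure at most $1/2$ and is attached to $C$ by a single bridge. Contract each branch to one node, obtaining a graph $H'$, and carry $\mu$ along.

Call a path *outer* if it meets $C$. An outer path becomes a simple path in $H'$ with distinct ends. The other paths lie within branches, and no partition of $H'$ cuts them.

By Seymour's 6-flow theorem [16], the bridgeless graph $C$ has an orientation with a circulation $w$ taking values in $\{1,\dots,5\}$. It can be found in polynomial time [18]. Add both arcs of every bridge of $H'$, with $w=1$. The resulting digraph $\vec H$ is strongly connected.

**Step 2: a linear program.** Treat each outer path $P$ as a demand for at most $y_P$ units between its ends $o_P,d_P$ in $H'$, with unit value $c_P$. Maximize the value routed in $\vec H$ with unit arc capacities. Put

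$$V=\frac{\eta W}{10^5J}.$$

Suppose that the optimum is at least $V$, and decompose the solution into simple paths. Orient each branch, along a spanning tree and its bridge, either toward $C$ or away from $C$, independently and with equal probabilities. Each path is compatible with these choices with probability at least $1/4$. By conditional expectations, we can fix choices that retain value $V/4$. Extend the retained paths along the trees. No tree link carries more than its bridge does, so we obtain (a).

Otherwise, duality gives lengths $\ell_a\ge0$ and numbers $\zeta_P\ge0$ with

$$\sum_a\ell_a+\sum_Py_P\zeta_P<V,\qquad c_P\le\zeta_P+\operatorname{dist}(o_P,d_P)\quad\text{for all outer }P.\tag{2}$$

After a small perturbation, all lengths are positive.

**Step 3: paths that meet a ball.** Let $\rho(u,v)=\operatorname{dist}(u,v)+\operatorname{dist}(v,u)$. Fix a node $z$, and put $g=\rho(z,\cdot)$.

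The function $\operatorname{dist}(z,\cdot)$ rises by at most $\ell_a$ along an arc $a$. Its $w$-weighted rises and falls are equal, since $w$ is a circulation. Its total variation over the arcs is therefore at most $10V$. The same holds for $\operatorname{dist}(\cdot,z)$, so

$$\sum_{\text{links }uv\text{ of }H'}|g(u)-g(v)|\le20V.\tag{3}$$

Let $\operatorname{var}(P)$ be the variation of $g$ along an outer path $P$. If $P$ meets the ball $\{g\le r\}$, then

$$\operatorname{dist}(o_P,d_P)\le g(o_P)+g(d_P)\le2r+\operatorname{var}(P).$$

The flow is light, so (3) gives $\sum y_P\operatorname{var}(P)\le20V$. Together with (2), this shows that any family $\mathcal F$ of outer paths meeting the ball satisfies

$$\sum_{P\in\mathcal F}c_Py_P\le21V+2r\sum_{P\in\mathcal F}y_P.\tag{4}$$

Taking $r=0$ and $z\in C$ gives $\mu(z)\le21V/W<1/2$. Hence every node of $H'$ has measure at most $1/2$.

**Step 4: the partition.** Let $R$ be the least radius for which some closed $\rho$-ball has measure at least $3/5$, and let $z$ be its center. By Step 3, $R>0$. By (3) and averaging, there is $r\in[R,2R]$ such that at most $20V/R$ links leave the ball $\mathcal B=\{g\le r\}$.

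We keep the complement of $\mathcal B$ as one part and partition $\mathcal B$. Suppose this separates the ends of $X$ links inside $\mathcal B$. Every cut path meets $\mathcal B$, and the cut paths have total amount at most $20V/R+X$. By (4),

$$\operatorname{cut}(\mathcal Q)\le101V+4RX.\tag{5}$$

*Case 1: $\mu(\mathcal B)\le4/5$.* Leave $\mathcal B$ whole. The entropy exceeds $1/2$, and $101V\le\eta W/2$, so (b) holds.

*Case 2: $\mu(\mathcal B)>4/5$.* Let $\mu_0$ be $\mu$ conditioned on $\mathcal B$. By the minimality of $R$, every open $\rho$-ball of radius $R$ has $\mu_0$-measure at most $3/4$. Two independent samples therefore satisfy $\rho(u,v)\ge R$ with probability at least $1/4$. By symmetry, $\operatorname{dist}(u,v)\ge R/2$ with probability at least $1/8$.

Partition $\mathcal B$ by restricting the partition of Proposition 11. By (5) and the chain rule for entropy,

$$\mathbb E\operatorname{cut}(\mathcal Q)\le141\,\theta V,\qquad\mathbb E\operatorname{Ent}_\mu(\mathcal Q)\ge\frac45\cdot\frac\theta{50J}.$$

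The random variable $\operatorname{Ent}_\mu(\mathcal Q)-\operatorname{cut}(\mathcal Q)/(\eta W)$ thus has mean at least $1/(50J)$, as $\theta\ge2$. It never exceeds $\ln n$. So it exceeds $1/(100J)$ with probability at least $1/(100J\ln n)$, and repeated sampling finds (b).

Finally, we address numerical precision. Distances within $\mathcal B$ are at most $4R$, and $\theta=O(\log n)$. The matrices to be scaled therefore have entries between $n^{-O(1)}$ and 1. Alternating scaling contracts Hilbert's projective metric by a factor $1-n^{-O(1)}$ [10], so it computes the vectors $p_v$ to any inverse polynomial accuracy in polynomial time. Such errors change the entropy bound by an inverse polynomial amount. They do the same to $\operatorname{cut}/(\eta W)$, because $R\le2V$. The margin above absorbs both changes. □

**Proposition 13.** *Given a light path flow of value $W_0$, one can find in expected polynomial time a light one-way flow of value $\Omega(W_0/(\log n\log\log n))$ that ships no more of any commodity.*

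*Proof.* Start with the connected components as pieces, and apply Proposition 12 to each piece of positive value. In case (a) the piece is finished. In case (b), delete the cut paths and continue with the connected components of the parts. There are fewer than $n$ such splits.

Let $\pi(v)$ be the value of the remaining paths with origin $v$. Give a piece of value $W$ the potential $\sum_v\pi(v)\ln(W/\pi(v))$, summed over its nodes. The total potential starts at no more than $W_0\ln n$ and is never negative.

Splitting by $\mathcal Q$ lowers the potential by $W\operatorname{Ent}_\mu(\mathcal Q)$. Deleting paths cannot raise it, since its derivative in $\pi(v)$ is $\ln(W/\pi(v))\ge0$. The total value deleted is therefore at most $\eta W_0\ln n\le W_0/2$. The finished pieces are node-disjoint, so the union of their flows proves the claim. □

### 4.3 The Routing Policy

We now complete the proof of Theorem 10. Let $S_v$ be the total supply at node $v$. Put $\bar s^k=s^kf(S_{o^k})$ if $o^k$ has degree 1, and $\bar s^k=s^k$ otherwise. Let $\mathrm{LP}$ be the largest value of a path flow with arc loads at most 1 that ships at most $\bar s^k$ of commodity $k$.

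Then $\mathrm{OPT}\le\mathrm{LP}$. To see this, erase the loops from the walks in Proposition 1. A walk from a node $v$ of degree 1 begins with an arc of load at least $S_v$, so the bounds $\bar s^k$ are respected.

Solve this linear program, halve the flow to make it light, apply Proposition 13, and multiply the result by $\beta$. We obtain a one-way flow with loads at most $\beta$ and value $\Omega(\beta\,\mathrm{LP}/(\log n\log\log n))$. Choose the drain of each node $v$ as follows.

1. If some outgoing arc is unused, it is the drain.
2. Otherwise no entering arc is used, so all paths that meet $v$ start there. If $v$ has degree at least 2, delete the paths on the outgoing arc that carries the least value, and make that arc the drain.
3. In the remaining case, the only outgoing arc of $v$ is the drain. For each path $P$ starting at $v$, assign the label $P$ to an amount $y_P/f(S_v)$ instead of $y_P$. The definition of $\bar s^k$ ensures that this much supply is available.

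The deletions remove at most half of the value. In case 3, the drain has load between $S_v$ and $S_v+1$ in every steady state, because the one entering arc outputs at most 1. Since $f(S_v+1)\ge f(S_v)/2$, the amount with label $P$ that reaches the next node lies between $y_P/2$ and $y_P$.

No other arc of a remaining path is a drain. These arcs thus have load at most $\beta$ and lose nothing. By Proposition 2, we may take $Z$ to be half of the value remaining after the deletions. □

## 5 Role of Admission Control

Let $\mathrm{OPT}^{\mathrm{ac}}$ be the optimal value when each supply may be lowered at will.

**Theorem 14.** *On symmetric networks of minimum degree at least 2 with $\beta>0$,*

$$\mathrm{OPT}^{\mathrm{ac}}\le O(\beta^{-1}\log n\log\log n)\,\mathrm{OPT}.$$

*For every $\beta\in[0,1]$, there are symmetric networks of minimum degree 2, with values $c^k\in\{0,1\}$, for which $\mathrm{OPT}^{\mathrm{ac}}\ge\Omega(\log n)\,\mathrm{OPT}$.*

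*Proof.* Without nodes of degree 1, Proposition 1 gives $\mathrm{OPT}^{\mathrm{ac}}\le\mathrm{LP}$. The upper bound follows from Section 4.3.

For the lower bound, take a complete binary tree of height $h$ and attach a triangle at each leaf. Subdivide every tree link, and give each middle node a commodity of value 0 and supply $2h$. Each ordered pair of distinct tree leaves forms a commodity of value 1. For each $j=1,\dots,h$, the pairs whose lowest common ancestor has height $j$ share a total supply $\delta=1/(4h^2)$ equally.

With admission control, set the worthless supplies to zero and use the tree paths. Loads are at most $1/(4h)$ and paths have at most $4h$ arcs, so $\mathrm{OPT}^{\mathrm{ac}}\ge h\delta/3$.

Without admission control, every tree link has gain at most $1/h$ in some direction. Orient it the other way. Pairs that are not connected in this orientation deliver at most $\delta$ in total.

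To count the connected pairs, fix a tree node $v$. Let $u(v)$ be the fraction of the leaves below $v$ that reach $v$, and $w(v)$ the fraction reached from $v$. Put $m(v)=\max\{u(v),w(v)\}$. Let $\chi(v)$ be the connected fraction of the pairs with lowest common ancestor $v$. For the children $a,b$ of $v$,

$$m(v)+\chi(v)\le\tfrac12\big(m(a)+m(b)\big).$$

If both child links point up, or both point down, this holds because $\chi(v)=0$. If $a\to v\to b$, it holds because $m(v)=\frac12\max\{u(a),w(b)\}$ and $\chi(v)=\frac12u(a)w(b)$.

Average this inequality over each level and sum over the levels. Since $m=1$ at the leaves, the connected pairs have total supply at most $\delta$. Hence $\mathrm{OPT}\le2\delta$, and the ratio is at least $h/6=\Omega(\log n)$. □

## 6 Conclusion and Future Work

For symmetric networks with identical arcs and a fixed positive RED threshold, the ratio $O(\log n\log\log n)$ is achievable, while $(\log n)^{1-\varepsilon}$ is $\mathcal{NP}$-hard. The difficulty comes from choosing which arcs to sacrifice to traffic that cannot be refused.

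Three questions remain. For $\beta=0$ we have the lower bound $(\log n)^{2-\varepsilon}$ but no matching algorithm. Our algorithm also relies on equal capacities, through the 6-flow theorem, and we do not know the best ratio when two-way links have very different capacities. Finally, our routings let surplus circulate until RED drops it, as the model of [6] permits. It would be interesting to know what can be guaranteed when forwarding loops are forbidden.
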